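# A short proof of Park's theorem on asymptotic minimax estimation in semiparametric models

Claude

*Autonomous unpublished manuscript*

**Summary.** Park (1991) proved that a one-step estimator with an estimated efficient score is asymptotically normal, with minimum variance, along every sequence of densities within Hellinger distance $O(n^{-1/2})$ of a point of a differentiable semiparametric model. The efficient information must be nonsingular, and the preliminary estimator must be discretized and $\sqrt n$-consistent along the sequence. The score estimator must satisfy conditions on its bias, mean square error, leave-one-out stability, derivative and size. We give a short, self-contained proof. It dispenses with Park's two continuity assumptions and relaxes his bound on the score estimator from $o(n^{1/4})$ to $o(n^{1/2})$. An example shows that $O(n^{1/2})$ is not enough.

## 1. Introduction

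Efficiency of an estimator is usually established under the model or under contiguous alternatives. Asymptotic minimaxity over a Hellinger ball of radius $cn^{-1/2}$ asks for more. A distribution in such a ball may put mass of order $1/n$ anywhere, so a sample can contain a few arbitrary outliers, and results cannot be carried over from the model by contiguity.

Beran (1981) constructed asymptotically minimax one-step estimators for parametric models; see also Rieder (1994). In semiparametric models, Begun et al. (1983) obtained the lower bound, and Schick (1987) gave leave-one-out conditions under which the score can be estimated without splitting the sample. Forrester et al. (2003) later weakened these conditions. Park (1991, Theorem 3.1) joined the approaches of Beran and Schick and showed that the bound is attained over Hellinger balls. We know of no later proof of his theorem.

Park's proof divides the error into four terms. It splits the estimated score over two families of truncation sets, substitutes conditional expectations for the leave-one-out estimators and then removes them, and refers to Schick for a covariance bound.

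Our purpose is to shorten this argument. The main observation is that the estimated score, *multiplied by the square root of the true density*, converges in mean square to a fixed function. This takes one triangle inequality, (5.2) below, and the limit is the same for every sequence in the ball. It gives the bias in one step, and it gives the limiting covariance. It also shows that the estimated score is close to a nonrandom function under the true distribution, outliers included, so the estimated score never has to be split. What remains is one variance calculation, which we do by comparing the leave-one-out estimators directly with one another.

Several ingredients are borrowed. Discretization is due to Le Cam. Writing a difference of densities as a product of the sum and difference of their roots is a standard device, which Park also uses. The covariance identity (5.4) is the "double centering" of the literature on stable algorithms, and it takes the place of the bound that Park draws from Schick. Versions appear in Feldman and Vondrák (2018), Bousquet et al. (2020) and Chen et al. (2022), and Bayle et al. (2020) prove a related variance bound for cross-validation. The work of Chen et al. is the closest to ours in this step, but it does not treat Hellinger neighborhoods. None of these results is assumed here. The only limit theorem we quote in the proof is Lindeberg's.

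Section 2 describes the model and recalls the lower bound. Section 3 states the conditions and the theorem. Section 4 contains the example, and Sect. 5 the proof.

## 2. The model and the minimax bound

Let $f(\cdot,t,g)$ be densities with respect to a $\sigma$-finite measure $\mu$, where $t\in\Theta\subset R^k$ and $g$ belongs to a class $\mathscr G$ of $\nu$-densities. Fix an interior point $\theta$ of $\Theta$ and a $g\in\mathscr G$. Write $f_t=f(\cdot,t,g)$ and $f=f_\theta$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

We adopt the differentiability assumption of Begun et al. (1983) and Park (1991). The set $\mathscr B$ of $L^2(\nu)$-limits of sequences $n^{1/2}(g_n^{1/2}-g^{1/2})$, $g_n\in\mathscr G$, is a linear space. There are $\rho\in L^2(\mu)^k$ and a bounded linear operator $A$ such that

$$n^{1/2}\{f^{1/2}(\cdot,\theta_n,g_n)-f^{1/2}\}\to\tau^T\rho+A\beta\quad\text{in }L^2(\mu)\tag{2.1}$$

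whenever $n^{1/2}(\theta_n-\theta)\to\tau$ and $n^{1/2}(g_n^{1/2}-g^{1/2})\to\beta$.

Let $\alpha^*$ be $\rho$ minus its componentwise projection on the closure of $A\mathscr B$. The efficient score and the efficient information are

$$l^*=2\alpha^*f^{-1/2},\qquad I_*=4\int\alpha^*\alpha^{*T}d\mu=4\int\alpha^*\rho^Td\mu,$$

and $I_*$ is assumed nonsingular. The efficient score and information at $(t,g)$, for $t$ near $\theta$, are denoted by $l^*(\cdot,t)$ and $I_*(t)$.

Every limit in (2.1) is orthogonal to $f^{1/2}$, since root densities have norm one. It also vanishes on $\{f=0\}$, since both it and its negative are limits of functions that are nonnegative there. These properties pass to $\alpha^*$, so

$$l^*f^{1/2}=2\alpha^*,\qquad\int\alpha^*f^{1/2}d\mu=0.\tag{2.2}$$

Let $N_n(f,c)$ consist of the $\mu$-densities $q$ with $\|q^{1/2}-f^{1/2}\|\le cn^{-1/2}$. When $q$ is the true density, the quantity to be estimated is

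$$\theta(q)=\theta+4I_*^{-1}\int\alpha^*(q^{1/2}-f^{1/2})\,d\mu.$$

Call a nonrandom sequence $\theta_n$ *local* if $\theta_n-\theta=O(n^{-1/2})$. Applying (2.1) with $g_n=g$, along subsequences on which $n^{1/2}(\theta_n-\theta)$ converges, we get for every local sequence

$$\|f_{\theta_n}^{1/2}-f^{1/2}\|=O(n^{-1/2}),\qquad\theta(f_{\theta_n})=\theta_n+o(n^{-1/2}).\tag{2.3}$$

A loss $\lambda\ge0$ is subconvex if the sets $\{\lambda\le b\}$ are closed, convex and symmetric. For such a loss, with $Z_*\sim N(0,I_*^{-1})$, Park (1991, Theorem 2.1) gives the bound

$$\lim_{c\to\infty}\liminf_n\inf_{T_n}\sup_{q\in N_n(f,c)}E_q\lambda\big(n^{1/2}(T_n-\theta(q))\big)\ge E\lambda(Z_*),\tag{2.4}$$

where $T_n$ ranges over all estimators. We use (2.4) only to interpret the result.

## 3. Asymptotic minimax estimation

Fix $c$ and a sequence $q_n\in N_n(f,c)$. The observations $X_1,\dots,X_n$ are i.i.d. from the distribution $Q_n$ with density $q_n$. All expectations and stochastic limits refer to this sampling.

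### 3.1. Preliminary estimator

As in Park (1991), we suppose that an estimator $\tilde\theta_n$ is available with $n^{1/2}(\tilde\theta_n-\theta)$ tight. Let $\bar\theta_n$ be its discretized version, obtained by rounding to a nonrandom grid of mesh proportional to $n^{-1/2}$. We need two properties:

(P) $n^{1/2}(\bar\theta_n-\theta)$ is tight, and for each $B$ the number of grid points within $Bn^{-1/2}$ of $\theta$ is bounded in $n$.

### 3.2. One-step estimator

Let $\hat l(x,t)$ be an estimator of $l^*(x,t)$, jointly measurable in $x$ and the sample. Let $\hat l_j(x,t)$ be a version of it that does not depend on $X_j$. Define

$$\hat I(t)=n^{-1}\sum_{j=1}^n\hat l\,\hat l^T(X_j,t),\qquad T_n(t)=t+\hat I(t)^{-1}n^{-1}\sum_{j=1}^n\hat l(X_j,t),\qquad\hat\theta_n=T_n(\bar\theta_n),$$

with $T_n(t)=t$ if $\hat I(t)$ is singular.

Park's conditions are as follows. Those involving $\theta_n$ are required for every local sequence. The pointwise bounds are nonrandom and hold for all $x$ and all $t$ near $\theta$.

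(C1) $n^{1/2}\int\hat l(\cdot,\theta_n)f_{\theta_n}\,d\mu=o_P(1)$.

(C2) $E\int|\hat l(\cdot,\theta_n)-l^*(\cdot,\theta_n)|^2f_{\theta_n}\,d\mu\to0$.

(C3) $\max_j|\hat l(x,t)-\hat l_j(x,t)|\le M_n=o(n^{-1/2})$.

(C4) $|\partial\hat l(x,t)/\partial t|\le n^{1/2}N_n$, where $N_n\to0$.

(C5) $|\hat l(x,t)|\le n^{1/4}L_n$, where $L_n\to0$.

Park notes that four immediate consequences of (C3) suffice in its place. With $e_j=\hat l(\cdot,\theta_n)-\hat l_j(\cdot,\theta_n)$, they are

(C3.1) $\sum_jE\int|e_j|^2dQ_n\to0$,

(C3.2) $n^{-1}\sum_j|e_j(X_j)|^2=o_P(1)$,

(C3.3) $n^{-1/2}\sum_j\int e_j\,dQ_n=o_P(1)$,

(C3.4) $n^{-1/2}\sum_je_j(X_j)=o_P(1)$.

We work with these, and we replace (C5) by the weaker condition

(C5′) $|\hat l(x,t)|\le K_n=o(n^{1/2})$.

**Theorem 3.1.** *In the model of Sect. 2, assume* (P), (C1), (C2), (C3.1)–(C3.4), (C4) *and* (C5′). *Then*

$$n^{1/2}(\hat\theta_n-\theta(q_n))\Rightarrow N(0,I_*^{-1})\quad\text{under }Q_n.$$

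*Proof.* See Sect. 5.

Park's Theorem 3.1 reaches this conclusion from (C1)–(C5), together with continuity of $I_*(t)$ and of $t\mapsto l^*(x,t)$ for each $x$. It is therefore contained in the theorem above, whether one assumes (C3) or (C3.1)–(C3.4).

Suppose the hypotheses hold for every $c$ and every sequence $q_n\in N_n(f,c)$. Then $\hat\theta_n$ attains the bound (2.4) for each bounded subconvex loss $\lambda$. Indeed, $\lambda$ is continuous outside the boundaries of the convex sets $\{\lambda\le b\}$, $b$ rational, and these boundaries are Lebesgue null. Applying the theorem to densities $q_n$ whose risk is within $1/n$ of the supremum gives

$$\sup_{q\in N_n(f,c)}E_q\lambda\big(n^{1/2}(\hat\theta_n-\theta(q))\big)\to E\lambda(Z_*).$$

## 4. An example

We show that $o$ cannot be replaced by $O$ in (C5′). Let $\phi$ be the standard normal density, and take $f_t=\phi(\cdot-t)$, $\mathscr G=\{\phi\}$ and $\theta=\bar\theta_n=0$. Then $l^*(x,t)=x-t$ and $I_*=1$. The choice

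$$\hat l(x,t)=\hat l_j(x,t)=n^{1/2}\tanh\big(n^{-1/2}(x-t)\big)$$

is bounded by $n^{1/2}$. It satisfies (C1) by symmetry, (C2) by dominated convergence, and (C3) and (C4) trivially.

Let $q_n=(1-n^{-1})\phi+n^{-1}1_{[n,n+1]}$. Since $\|q_n^{1/2}-\phi^{1/2}\|^2\le\int|q_n-\phi|\le2/n$, we have $q_n\in N_n(f,\sqrt2)$. Moreover,

$$|\theta(q_n)|\le2n^{-1/2}\int_n^{n+1}x\phi^{1/2}(x)\,dx=o(n^{-1/2}),\qquad n^{1/2}\hat\theta_n=\frac{\sum_j\tanh(n^{-1/2}X_j)}{\sum_j\tanh^2(n^{-1/2}X_j)}.$$

The number of observations from the uniform component converges in law to a Poisson variable $V$ with mean one. Each of them adds $1+o(1)$ to both sums. The normal observations contribute, in the limit, an independent $Z\sim N(0,1)$ to the numerator and $1$ to the denominator. Hence

$$n^{1/2}(\hat\theta_n-\theta(q_n))\Rightarrow(Z+V)/(1+V).$$

This limit has mean $e^{-1}$, so it is not $N(0,1)$.

## 5. Proof of Theorem 3.1

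Let $P_n$ be the empirical measure. For a function $v$ that may depend on the sample, $P_nv$ and $Q_nv$ denote integrals in $x$ with the sample held fixed. For such functions put

$$\|v\|^2=E\int|v|^2d\mu,\qquad\|v\|_n^2=EQ_n|v|^2.$$

Fix a local sequence $\theta_n$ and, suppressing the index $n$ on functions, write

$$h=\hat l(\cdot,\theta_n),\qquad\psi=l^*1\{|l^*|\le n^{1/4}\},\qquad u=h-\psi.$$

Set $Z_n=n^{1/2}(P_n-Q_n)\psi$ and $d_n=n^{1/2}(\theta(q_n)-\theta_n)$. The sequence $d_n$ is bounded. Whenever $\hat I(\theta_n)$ is invertible,

$$n^{1/2}(T_n(\theta_n)-\theta(q_n))=\hat I(\theta_n)^{-1}\{n^{1/2}Q_nh+Z_n+n^{1/2}(P_n-Q_n)u\}-d_n.\tag{5.1}$$

The three terms in braces are treated in Lemmas 5.1–5.3. All three lemmas use the following fact: *if $v$ is $h$ or $\psi$, and $p$ is $q_n$ or $f_{\theta_n}$, then*

$$\|vp^{1/2}-2\alpha^*\|\le\|(v-l^*)f^{1/2}\|+\sup|v|\;\|p^{1/2}-f^{1/2}\|\to0.\tag{5.2}$$

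The inequality follows from (2.2), the supremum being over $x$ and the sample. The last term is $o(n^{1/2})O(n^{-1/2})$ by (C5′) and (2.3). For $v=\psi$, the first term tends to zero by dominated convergence. For $v=h$, it tends to zero by (C2) at the constant sequence $\theta$, because (C4) gives $\sup|h-\hat l(\cdot,\theta)|\le n^{1/2}N_n|\theta_n-\theta|\to0$.

**Lemma 5.1.** $n^{1/2}Q_nh=I_*d_n+o_P(1)$.

*Proof.* The functions $w_n=n^{1/2}(q_n^{1/2}-f_{\theta_n}^{1/2})$ are bounded in $L^2(\mu)$. By (C1), and then by (5.2) and the Cauchy–Schwarz inequality,

$$n^{1/2}Q_nh=\int h\,(q_n^{1/2}+f_{\theta_n}^{1/2})\,w_n\,d\mu+o_P(1)=4\int\alpha^*w_n\,d\mu+o_P(1).$$

By definition, $4\int\alpha^*w_n\,d\mu=n^{1/2}I_*(\theta(q_n)-\theta(f_{\theta_n}))$. This is $I_*d_n+o(1)$ by (2.3). ∎

**Lemma 5.2.** $Z_n\Rightarrow N(0,I_*)$ *and* $P_n\psi\psi^T=I_*+o_P(1)$.

*Proof.* By (5.2) and (2.2), $Q_n\psi\psi^T\to I_*$ and $Q_n\psi\to2\int\alpha^*f^{1/2}d\mu=0$. The summands of $Z_n$ are independent, centered and bounded by $2n^{-1/4}$, so Lindeberg's theorem applies. Each entry of $P_n\psi\psi^T$ has variance at most $n^{-1}Q_n|\psi|^4\le n^{-1/2}Q_n|\psi|^2\to0$. ∎

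**Lemma 5.3.** $P_n|u|^2=o_P(1)$ *and* $n^{1/2}(P_n-Q_n)u=o_P(1)$.

*Proof.* Let $u_j=\hat l_j(\cdot,\theta_n)-\psi$. By (5.2) with $p=q_n$, we have $\|u\|_n\to0$. Together with (C3.1), this gives

$$\delta_n=\sum_j\|u_j-u\|_n^2\to0,\qquad\varepsilon_n=n^{-1}\sum_j\|u_j\|_n^2\to0.$$

If a random function $v$ does not depend on $X_j$, conditioning on the other observations shows that

$$E|v(X_j)-Q_nv|^2\le E|v(X_j)|^2=\|v\|_n^2.\tag{5.3}$$

Thus $n^{-1}\sum_j|u_j(X_j)|^2$ has mean $\varepsilon_n$, and the first assertion follows from (C3.2).

For the second, put $D_j=u_j(X_j)-Q_nu_j$. By (C3.3) and (C3.4), it suffices to show that $n^{-1/2}\sum_jD_j=o_P(1)$. Let $E_i$ denote integration over $X_i$, and let $\Delta_i=1-E_i$. The $\Delta_i$ are commuting orthogonal projections on square integrable functions of the sample, and $\Delta_jD_j=D_j$. Therefore

$$E\,D_i^TD_j=E\,(\Delta_iD_i)^T(\Delta_jD_j)=E\,(\Delta_jD_i)^T(\Delta_iD_j).\tag{5.4}$$

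For $i\ne j$, we have $\Delta_iD_j=v(X_j)-Q_nv$, where $v(x)=\Delta_iu_j(x)$ does not depend on $X_j$. Since $u_i$ does not depend on $X_i$, also $v=\Delta_i(u_j-u_i)$. Hence $E|\Delta_iD_j|^2\le\|u_j-u_i\|_n^2$ by (5.3). Applying the Cauchy–Schwarz inequality to (5.4), we obtain

$$E\Big|n^{-1/2}\sum_jD_j\Big|^2\le\varepsilon_n+n^{-1}\sum_{i\ne j}\|u_i-u_j\|_n^2\le\varepsilon_n+4\delta_n\to0.\qquad∎$$

We can now finish. By Lemmas 5.2 and 5.3 and the Cauchy–Schwarz inequality,

$$\hat I(\theta_n)=P_n(\psi+u)(\psi+u)^T=I_*+o_P(1).$$

Put $R_n(t)=n^{1/2}(T_n(t)-\theta(q_n))-I_*^{-1}Z_n$, and note that $Z_n$ does not depend on the choice of $\theta_n$. By (5.1) and the three lemmas, $R_n(\theta_n)=o_P(1)$ for every local sequence.

Let $G_n$ be the set of grid points within $Bn^{-1/2}$ of $\theta$. For $\eta>0$,

$$\Pr(|R_n(\bar\theta_n)|>\eta)\le\Pr(\bar\theta_n\notin G_n)+\#G_n\max_{t\in G_n}\Pr(|R_n(t)|>\eta).$$

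The last term tends to zero, because $\#G_n$ is bounded and the maximizing points form a local sequence. By (P), the upper limit of the first term tends to zero as $B\to\infty$. Hence

$$n^{1/2}(\hat\theta_n-\theta(q_n))=I_*^{-1}Z_n+o_P(1)\Rightarrow N(0,I_*^{-1}),$$

which proves the theorem. ∎

*Remark.* One may instead keep Park's two continuity assumptions and omit (C4), which was used only to show that $\|(h-l^*)f^{1/2}\|\to0$. Put $a_n=l^*(\cdot,\theta_n)f_{\theta_n}^{1/2}$. By (2.3) and the continuity of $l^*(x,\cdot)$, every subsequence has a further subsequence along which $a_n\to2\alpha^*$ a.e. Also $\|a_n\|^2=\operatorname{tr}I_*(\theta_n)\to\|2\alpha^*\|^2$. Convergence a.e. together with convergence of norms implies convergence in $L^2$, so $\|a_n-2\alpha^*\|\to0$. Then (C5′), (2.3) and (C2) give

$$\|(h-l^*)f^{1/2}\|\le K_n\|f^{1/2}-f_{\theta_n}^{1/2}\|+\|hf_{\theta_n}^{1/2}-a_n\|+\|a_n-2\alpha^*\|\to0.$$

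## References

Bayle, P., Bayle, A., Janson, L., Mackey, L.: Cross-validation confidence intervals for test error. Adv. Neural Inf. Process. Syst. **33** (2020). arXiv:2007.12671

Begun, J.M., Hall, W.J., Huang, W., Wellner, J.A.: Information and asymptotic efficiency in parametric-nonparametric models. Ann. Stat. **11**, 432–452 (1983)

Beran, R.: Efficient robust estimates in parametric models. Z. Wahrscheinlichkeitstheor. Verw. Geb. **55**, 91–108 (1981)

Bousquet, O., Klochkov, Y., Zhivotovskiy, N.: Sharper bounds for uniformly stable algorithms. Proc. Conference on Learning Theory (2020). arXiv:1910.07833

Chen, Q., Syrgkanis, V., Austern, M.: Debiased machine learning without sample-splitting for stable estimators. Adv. Neural Inf. Process. Syst. **35** (2022). arXiv:2206.01825

Feldman, V., Vondrák, J.: Generalization bounds for uniformly stable algorithms. Adv. Neural Inf. Process. Syst. **31** (2018). arXiv:1812.09859

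Forrester, J., Hooper, W., Peng, H., Schick, A.: On the construction of efficient estimators in semiparametric models. Stat. Decis. **21** (2003)

Park, B.U.: Asymptotic minimax estimation in semiparametric models. Probab. Th. Rel. Fields **88**, 107–120 (1991)

Rieder, H.: Robust asymptotic statistics. New York: Springer 1994

Schick, A.: A note on the construction of asymptotically linear estimators. J. Stat. Plann. Inference **16**, 89–105 (1987)
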